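# The Reachability Threshold for Online Stochastic Shortest Path with Adversarial Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study loop-free episodic MDPs of horizon $L$ with bandit feedback, in which an oblivious adversary chooses both the losses and the transition function of every episode. Each transition function is assumed to have minimum reachability $\alpha$: every policy visits every state with probability at least $\alpha$. We ask how many episodes are needed to bring the average regret against Markov policies down to $\varepsilon L$. For sufficiently small $\alpha$ and $\varepsilon$, and $L$ large in terms of them, the answer is
$$(L|A|)^{\,\exp(\Theta(\alpha^{-1/3}))\,\ln(1/\varepsilon)},$$
where $A$ is the action space. We also locate the point at which reachability stops helping. For fixed $|A|$ and fixed small $\varepsilon$, $\exp(L^{o(1)})$ episodes suffice if and only if $\alpha\ln^3L\to\infty$. Once $\alpha\le c/\ln^3L$, for a small constant $c$, $e^{\Omega(L)}$ episodes are necessary. The results are statistical: our algorithm knows $\alpha$ and runs in exponential time.

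## 1 Introduction

Rosenberg and Mansour [1] analyze Bounded Bandit UC-O-REPS under the assumption that every policy reaches every state with probability at least $\alpha$. Their transition function is fixed, and the assumption serves to control importance weights. It was later shown to be unnecessary in that setting [2].

The assumption also limits how strongly the policy can steer the process, since no sequence of decisions may empty a state. This suggests using it where unlimited steering is the obstacle. When the transitions are adversarial, learning takes exponentially many episodes in $L$ [6, 7]. *How much reachability is needed to remove this exponential dependence?*

Reachability does not imply mixing. A process that picks a uniform state and then stays there is as reachable as possible, and it never forgets. Nevertheless, a polylogarithmically small $\alpha$ is enough, and the threshold is $1/\ln^3L$.

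The main step is a bound on the sensitivity of occupancy measures to the policy. The general bound of [1, Lemma E.1] grows linearly with the layer index. Under reachability we show that, at the even mixture of two policies, the relative sensitivity of every state is $O(\alpha^{-1/3})$, whatever the horizon. Roughly, decisions at states of probability above $\theta$ contribute $1/\theta$, and decisions at states of probability below $\theta$ contribute $\sqrt{\theta/\alpha}$. The two balance at $\theta=\alpha^{1/3}$. A hidden counter with $\alpha^{-1/3}$ states gives the matching lower bound for learning.

### 1.1 Related work

For a fixed unknown transition function, $\sqrt T$ regret was obtained in [2], and near-optimal rates in [3, 4]. Adversarial transitions were studied with full information in [5]. With bandit feedback, the exponential lower bounds of [6, 7] were sharpened and matched by Wang et al. [8] for history-dependent comparators, and by Schlisselberg et al. [9] for Markov comparators. The exponential dependence can be avoided if few steps are adversarial [9] or if the total change in the transitions is small [10]. We allow every step to change in every episode, and then these guarantees are vacuous until $T$ is exponential in $L$.

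Several of our tools have precedents.

- Taylor expansions of the value in the policy appear in [11].
- Evaluating a polynomial from its low-order coefficients by analytic continuation follows Barvinok [12].
- Lemma B.2 is a relative of the weight lemma of Braverman et al. [13], who also treat branching programs with no rarely reached vertices.
- A cube-root threshold is known for the coin problem [14], although we do not use that result.
- Our lower bound hides the state by random relabeling, as in [6, 7], and produces a ridge bandit with a flat link function, as in [15].

## 2 Problem formulation

The finite state space $X$ is split into layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$, and $k(x)$ is the layer of $x$. The action space $A$ is finite, with $|A|\ge2$. A transition function $P$ moves from each layer to the next. A policy $\pi(a|x)$ is Markov. It visits $x$ with probability $q^{P,\pi}(x)$, and we write $q^{P,\pi}(x,a)=q^{P,\pi}(x)\pi(a|x)$.

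We call $P$ **$\alpha$-reachable** if $q^{P,\pi}(x)\ge\alpha$ for all $x$ and $\pi$. This forces $|X|\le L/\alpha+1$.

The adversary fixes $\alpha$-reachable $P_1,\dots,P_T$ and losses $\ell_t:X\times A\to[0,1]$ in advance. The learner knows $X,A,\alpha,T$. It observes only its own trajectory and the losses along it, and it may use everything it has seen so far. Its regret is
$$R_T=\mathbb E\Big[\sum_{t=1}^T\sum_{k=0}^{L-1}\ell_t(x^{(t)}_k,a^{(t)}_k)\Big]-\min_\pi\sum_{t=1}^T\langle q^{P_t,\pi},\ell_t\rangle .$$
The last sum is affine in each $\pi(\cdot|x)$ separately, so a deterministic policy attains the minimum.

Let $N=N(L,|A|,\alpha,\varepsilon)$ be the least $T\ge1$ such that, for every layered $X$, some learner guarantees $R_T\le\varepsilon LT$. Below, $c$, $C$ and $\varepsilon_0$ are positive absolute constants.

## 3 Main results

**Theorem 3.1.** Let $\alpha,\varepsilon\in(0,1/2]$. Algorithm 1 satisfies $R_T\le\varepsilon LT$ whenever
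$$T\ge (L|A|)^{\exp(C\alpha^{-1/3})\ln(1/\varepsilon)}.$$

**Theorem 3.2.** Let $\alpha\le1/64$, $\varepsilon\le\varepsilon_0$ and $L\ge6$. The following hold, already with $\lfloor\alpha^{-1/3}\rfloor$ states per inner layer.

(a) $N\ge c\exp\big(c\min\{L,\exp(c\alpha^{-1/3})\}\big)$.

(b) If $L\ge\exp(C\alpha^{-1/3})\ln^2(1/\varepsilon)$, then $N\ge(L|A|)^{c\exp(c\alpha^{-1/3})\ln(1/\varepsilon)}$.

**Corollary 3.3.** Fix $|A|$ and $\varepsilon\le\varepsilon_0$, and let $\alpha=\alpha(L)\le1/64$. Then $N\le\exp(L^{o(1)})$ if and only if $\alpha\ln^3L\to\infty$. If $\alpha\ln^3L$ is below a small absolute constant, then $N\ge e^{\Omega(L)}$.

*Proof.* If $\alpha^{-1/3}=o(\ln L)$, apply Theorem 3.1. Otherwise $\alpha^{-1/3}=\Omega(\ln L)$ along a subsequence, on which Theorem 3.2(a) gives $N\ge\exp(L^{\Omega(1)})$. When $c\alpha^{-1/3}\ge\ln L$, the minimum in (a) equals $L$. ∎

Theorem 3.2(b) also shows that a bound of the kind proved in [1] cannot survive adversarial transitions. For fixed $\alpha\le 1/64$ and $b>0$, regret $\mathrm{poly}(L,|X|,|A|)\,T^{1-b}$ would make $N$ polynomial in $L$, with a degree independent of $\varepsilon$.

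## 4 The algorithm

Let $\mu$ be the uniform policy. For a deterministic policy $\pi$ and a pair $(P,\ell)$, consider the polynomial
$$F(z)=\frac1L\big\langle q^{P,(1-z)\mu+z\pi},\ell\big\rangle=\sum_iF_iz^i .$$
We need to estimate $F(1)$. Play $\mu$ for one episode, and let $\bar\ell\in[0,1]$ be the total loss divided by $L$. Set $\xi_k^\pi=|A|\,\mathbb 1\{a_k=\pi(x_k)\}-1$. Importance sampling gives $F(z)=\mathbb E[\bar\ell\prod_{k<L}(1+z\xi^\pi_k)]$, and hence
$$F_i=\mathbb E\big[\bar\ell\,e_i(\xi^\pi)\big],\tag{1}$$
where $e_i$ is the elementary symmetric polynomial of degree $i$. Low-order coefficients are therefore cheap to estimate. The next lemma shows that they nearly determine $F(1)$.

**Lemma 4.1.** For $\alpha\le1/2$ there is $D\in[1,\exp(C\alpha^{-1/3})]$ with the following property. For every $m$ there are reals $w_0,\dots,w_m$, depending only on $\alpha$ and $m$, such that $|w_i|\le2^iD$ and
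$$\Big|F(1)-\sum_{i=0}^mw_iF_i\Big|\le4De^{-m/D}$$
for every horizon, every $\alpha$-reachable $P$, and every $\ell$ and $\pi$.

Our algorithm, "Extrapolated Hedge", occasionally plays $\mu$ and feeds the resulting estimates to exponential weights. Appendix A gives the pseudo-code. Appendices B–D prove Lemma 4.1, and Appendices E and F prove the two theorems.

## 5 Conclusions and future work

Under adversarial transitions, minimum reachability determines whether learning takes exponential time in the horizon, and the change occurs at $\alpha\asymp1/\ln^3L$. Our bounds do not match in the constant multiplying $\alpha^{-1/3}$. We also leave open the rate when the layers have far fewer than $\alpha^{-1/3}$ states.

## References

[1] A. Rosenberg, Y. Mansour. Online stochastic shortest path with bandit feedback and unknown transition function. NeurIPS 2019.

[2] C. Jin, T. Jin, H. Luo, S. Sra, T. Yu. Learning adversarial MDPs with bandit feedback and unknown transition. ICML 2020.

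[3] M. Li, T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511.

[4] M. Zhang. B²OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473.

[5] Y. Abbasi-Yadkori, P. Bartlett, C. Szepesvári. Online learning in Markov decision processes with adversarially chosen transition probability distributions. arXiv:1303.3055.

[6] Y. Tian, Y. Wang, T. Yu, S. Sra. Online learning in unknown Markov games. ICML 2021.

[7] Q. Liu, Y. Wang, C. Jin. Learning Markov games with adversarial opponents: Efficient algorithms and fundamental limits. ICML 2022.

[8] Y. Wang, K. Ji, M. Shi, S. Zou. Minimax optimal adversarial reinforcement learning. arXiv:2611.38536.

[9] O. Schlisselberg, T. Lancewicki, Y. Mansour. Online learning in MDPs with partially adversarial transitions and losses. arXiv:2602.09474.

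[10] T. Jin, J. Liu, C. Rouyer, W. Chang, C.-Y. Wei, H. Luo. No-regret online reinforcement learning with adversarial losses and transitions. NeurIPS 2023.

[11] Y. Tang, M. Valko, R. Munos. Taylor expansion policy optimization. ICML 2020.

[12] A. Barvinok. *Combinatorics and Complexity of Partition Functions.* Springer, 2016.

[13] M. Braverman, A. Rao, R. Raz, A. Yehudayoff. Pseudorandom generators for regular branching programs. SIAM J. Comput., 2014.

[14] M. Braverman, S. Garg, O. Zamir. Tight space complexity of the coin problem. FOCS 2021.

[15] N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran. Statistical complexity and optimal algorithms for nonlinear ridge bandits. Ann. Statist., 2024.

## A pseudo-code for "Extrapolated Hedge"

**Algorithm 1** Extrapolated Hedge

**Parameters:** $X$, $A$, $T$, reachability $\alpha$ and accuracy $\varepsilon$.

**Initialization:** Take $D$ from Lemma 4.1 and set
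$$\gamma=\varepsilon/5,\qquad m=\lceil D\ln(4D/\gamma)\rceil,\qquad B=D(3L|A|)^m,\qquad\eta=\gamma^2/B^2 .$$
Take $w_0,\dots,w_m$ from Lemma 4.1. Let $\lambda_1$ be uniform on the set $\Pi$ of deterministic policies.

**For** $t=1,\dots,T$:

1. With probability $\gamma$, play $\mu$ and set $\hat c_t(\pi)=\gamma^{-1}\bar\ell\sum_{i\le m}w_ie_i(\xi^\pi)$ for all $\pi\in\Pi$.
2. Otherwise, play a policy drawn from $\lambda_t$ and set $\hat c_t=0$.
3. Update $\lambda_{t+1}(\pi)\propto\lambda_t(\pi)e^{-\eta\hat c_t(\pi)}$.

## B general claims about two-action occupancy measures

In Appendices B and C, $P$ is a fixed $\alpha$-reachable transition function with actions $\{0,1\}$, and we drop it from the notation. We write $\pi(x)=\pi(1|x)=1-\pi(0|x)$. For complex-valued $\pi$, define $q^\pi$ by the usual forward recursion. Policies are real unless stated otherwise.

Fix a target state $y$. For $k(x)\le k(y)$, let $V^\pi_y(x)$ be the probability of reaching $y$ from $x$ under $\pi$. Write $PW(x,a)=\sum_{x'}P(x'|x,a)W(x')$. Define
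$$\Delta_y^\pi(x)=PV_y^\pi(x,1)-PV_y^\pi(x,0)$$
for $k(x)<k(y)$, and $\Delta^\pi_y(x)=0$ otherwise.

The first lemma collects consequences of the standard performance difference identity.

**Lemma B.1.** Let $\pi$ be a complex policy and $\tilde\pi$ a real one. If $W$ equals the indicator of $y$ on $X_{k(y)}$, then
$$q^\pi(y)=W(x_0)+\sum_{k(x)<k(y)}\sum_aq^\pi(x)\pi(a|x)\big(PW(x,a)-W(x)\big).\tag{2}$$
Moreover,
$$q^\pi(y)-q^{\tilde\pi}(y)=\sum_xq^\pi(x)\big(\pi(x)-\tilde\pi(x)\big)\Delta_y^{\tilde\pi}(x),\tag{3}$$
$$\sum_x|\Delta^{\tilde\pi}_y(x)|\le1/\alpha.\tag{4}$$
Finally, $|q^\pi(y)|\le2q^{\tilde\pi}(y)$ holds for all $y$, provided that
$$\sum_xq^{\tilde\pi}(x)\,|\pi(x)-\tilde\pi(x)|\,|\Delta_y^{\tilde\pi}(x)|\le q^{\tilde\pi}(y)/2\quad\text{for all }y.\tag{5}$$

*Proof.* Telescoping $\sum_{x\in X_k}q^\pi(x)W(x)$ over $k$ gives (2). Taking $W=V_y^{\tilde\pi}$ gives (3).

For (4), write $\Delta=\Delta^{\tilde\pi}_y$, and let $\pi^+=\mathbb 1\{\Delta>0\}$ and $\pi^-=1-\pi^+$. The functions $(\pi^+-\tilde\pi)\Delta$ and $(\tilde\pi-\pi^-)\Delta$ are nonnegative and sum to $|\Delta|$. By (3) and reachability,
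$$1\ge q^{\pi^+}(y)-q^{\pi^-}(y)\ge\alpha\sum_x|\Delta(x)|.$$

The last claim follows from (3) and (5) by induction on $k(y)$, because the sum in (3) involves only earlier layers. ∎

**Lemma B.2.** For every policy $\pi$ and state $y$,
$$\sum_x\pi(x)(1-\pi(x))\,q^\pi(x)^2\,|\Delta_y^\pi(x)|\le q^\pi(y).$$

*Proof.* Let $(x_k)$ and $(x'_k)$ be independent trajectories of $\pi$. Write $V=V_y^\pi$ and $G_k=\mathbb E|V(x_k)-V(x_k')|$. Both $V(x_k)$ and $V(x'_k)$ are martingales.

Condition on $(x_k,x_k')$. If the two states differ, Jensen's inequality shows that the expected distance does not decrease in the next step. If both equal $x$, the current distance is $0$. The two actions then differ with probability $2\pi(x)(1-\pi(x))$, and in that case the expected next distance is at least $|\Delta^\pi_y(x)|$. Therefore
$$G_{k+1}-G_k\ge2\sum_{x\in X_k}\pi(x)(1-\pi(x))q^\pi(x)^2|\Delta^\pi_y(x)|.$$
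Sum over $k<k(y)$, and use $G_0=0$ and $G_{k(y)}=2q^\pi(y)(1-q^\pi(y))$. ∎

## C sensitivity of occupancy measures

Fix $p\in(0,1)$ and let $v=p(1-p)$. Let $q$ and $\Delta_y$ refer to the constant policy $\pi\equiv p$, whose action probabilities we denote by $p(a)$. For a target $y$ and a set of states $\Lambda$, define
$$J(\Lambda)=\frac v{q(y)}\sum_{x\in\Lambda}q(x)|\Delta_y(x)|.$$
Lemma B.2 gives
$$J(\{x:q(x)\ge\theta\})\le1/\theta.\tag{6}$$
For the other states we play two estimates against each other. Lemma C.1 says that a perturbation of the policy increases $q(y)$ at most polynomially. Lemma C.2 says that large sensitivity would increase it exponentially.

**Lemma C.1.** Let $\theta,\nu>0$. Suppose that $|\pi(x)-p|\le\nu v$ for all $x$, and that $\pi(x)=p$ whenever $q(x)<\theta$. Then for every $y$,
$$q^\pi(y)\le(2+4\nu^2/\theta^2)\,q(y).$$

*Proof.* Let $R=2\nu/\theta$. Define an intermediate policy layer by layer:
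$$\tilde\pi(x)=\begin{cases}\pi(x)&\text{if }q^{\tilde\pi}(x)\le Rq(x),\\ p&\text{otherwise.}\end{cases}$$
This is well defined, since $q^{\tilde\pi}(x)$ depends only on earlier layers. By (3) and (6),
$$q^{\tilde\pi}(y)\le q(y)+R\nu v\sum_{q(x)\ge\theta}q(x)|\Delta_y(x)|\le(1+2\nu^2/\theta^2)\,q(y).$$

If $\pi(x)\ne\tilde\pi(x)$, then $\tilde\pi(x)=p$ and $q^{\tilde\pi}(x)>Rq(x)\ge2\nu$. At such a state,
$$q^{\tilde\pi}(x)|\pi(x)-\tilde\pi(x)|\le\tfrac12\tilde\pi(x)(1-\tilde\pi(x))\,q^{\tilde\pi}(x)^2 .$$
Lemma B.2 for $\tilde\pi$ now verifies (5), so $q^\pi(y)\le2q^{\tilde\pi}(y)$. ∎

**Lemma C.2.** Let $\Lambda\subseteq\{x:q(x)\le\theta\}$ and $s\in(0,1]$. There is a policy $\pi_s$, equal to $p$ outside $\Lambda$ and satisfying $|\pi_s(x)-p|\le2sv$, such that
$$sJ(\Lambda)\le\frac{s^2v\theta}\alpha+\ln\frac{q^{\pi_s}(y)}{q(y)} .$$

*Proof.* For a state $u$, let $W_u(x)$ be the minimum over policies of the probability of reaching $u$ from $x$. By reachability, $b(u):=W_u(x_0)\ge\alpha$. By the Bellman equation, $g(u;x,a):=PW_u(x,a)-W_u(x)\ge0$. So (2) becomes an identity with nonnegative terms:
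$$q^\pi(u)=b(u)+\sum_{k(x)<k(u)}\sum_ag(u;x,a)\,\pi(a|x)\,q^\pi(x).\tag{7}$$

Taking $\pi\equiv p$ in (7) defines a backward random walk. At $u$, the walk stops with probability $b(u)/q(u)$. It moves to $x$ with label $a$ with probability $g(u;x,a)p(a)q(x)/q(u)$.

Start the walk at $u_0=y$, and let $(u_1,a_1),\dots,(u_H,a_H)$ be its moves. Layers strictly decrease, so the walk stops. A given complete path has probability
$$\frac{b(u_H)}{q(y)}\prod_{i=1}^Hg(u_{i-1};u_i,a_i)\,p(a_i).$$
Unrolling (7) for an arbitrary policy $\pi$ therefore gives
$$\frac{q^\pi(y)}{q(y)}=\mathbb E\prod_{i=1}^H\frac{\pi(a_i|u_i)}{p(a_i)}.\tag{8}$$
At each visit to $\Lambda$ the walk stops with probability at least $\alpha/\theta$, and it stops only once. Hence
$$\mathbb E\,\#\{i:u_i\in\Lambda\}\le\theta/\alpha.\tag{9}$$

Let $\sigma(x)=\operatorname{sign}\Delta_y(x)$ on $\Lambda$, and $\sigma(x)=0$ elsewhere. Let $\psi(s)=\ln\sum_ap(a)e^{s(a-p)}$ and
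$$\pi_s(a|x)=p(a)\exp\big(s\sigma(x)(a-p)-\psi(s\sigma(x))\big).$$
Then $|\pi_s(x)-p|\le v(e^s-1)\le2sv$. Since $e^r\le1+r+r^2$ for $|r|\le1$, we also have $\psi(\pm s)\le vs^2$.

The derivative of $\pi_s(x)$ at $s=0$ is $v\sigma(x)$. Differentiating $q^{\pi_s}(y)/q(y)$ at $0$, once through (3) and once through (8), yields
$$J(\Lambda)=\mathbb E\sum_{i=1}^H\sigma(u_i)(a_i-p).$$
Jensen's inequality in (8), together with (9), now gives
$$\ln\frac{q^{\pi_s}(y)}{q(y)}\ge sJ(\Lambda)-\mathbb E\sum_{i=1}^H\psi(s\sigma(u_i))\ge sJ(\Lambda)-\frac{s^2v\theta}\alpha .\qquad∎$$

**Lemma C.3.** For every target $y$, $\;J(X)\le31(v/\alpha)^{1/3}+2+\ln(1/\alpha)$.

*Proof.* Let $\theta_j=2^{-j}(\alpha/v)^{1/3}$. Let $j^*$ be the largest $j\ge1$ with $\theta_j\ge\alpha/v$, or $0$ if there is none. We split the states into three groups.

*States with $q(x)\ge\theta_0$.* By (6), they contribute at most $1/\theta_0$.

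*The bands $\Lambda_j=\{x:\theta_j\le q(x)<2\theta_j\}$ for $1\le j\le j^*$.* Apply Lemma C.2 with $\theta=2\theta_j$ and
$$s=\sqrt{\alpha/(v\theta_j)}=2^{j/2}\theta_0\le1.$$
Bound the logarithm by Lemma C.1, with $\theta=\theta_j$ and $\nu=2s$. This gives
$$J(\Lambda_j)\le\frac{2+\ln(2+16\cdot8^j)}{2^{j/2}\theta_0}\le\frac{5+2.1j}{2^{j/2}\theta_0}.$$
The sum over $j\ge1$ is less than $30/\theta_0$.

*The remaining states.* They satisfy $q(x)<\theta_{j^*}<2\alpha/v$. Apply Lemma C.2 with $s=1$, and use $q^{\pi_1}(y)/q(y)\le1/\alpha$. They contribute at most $2+\ln(1/\alpha)$. ∎

**Corollary C.1.** Let $\alpha\le1/2$. For $p\in[0,1]$ and $v=p(1-p)$, define
$$K(p)=\min\Big\{\alpha^{-2},\;31\alpha^{-1/3}v^{-2/3}+\frac{2+\ln(1/\alpha)}v\Big\}\ge1,$$
with $K(0)=K(1)=\alpha^{-2}$. Then $\int_0^1K(p)\,dp=O(\alpha^{-1/3})$. Moreover, every constant complex policy $z$ with $|z-p|\le1/(2K(p))$ satisfies $|q^z(y)|\le2q^p(y)$ for all $y$.

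*Proof.* Lemma C.3, inequality (4) and the bound $q^p(y)\ge\alpha$ give
$$\sum_xq^p(x)|\Delta_y^p(x)|\le K(p)\,q^p(y).$$
So (5) holds, which proves the second claim. For the integral, use $K\le\alpha^{-2}$ within distance $\alpha^2$ of the endpoints, and the other bound elsewhere:
$$\int_0^1K\le2+31\alpha^{-1/3}\int_0^1v^{-2/3}dp+4\ln(1/\alpha)\big(2+\ln(1/\alpha)\big)=O(\alpha^{-1/3}).\qquad∎$$

## D proof of Lemma 4.1

Form a two-action MDP in which action $0$ follows $\mu$ for one step and action $1$ follows $\pi$. Each of its policies corresponds to a policy of the original MDP, so it is $\alpha$-reachable. Its constant policy $z$ corresponds to $(1-z)\mu+z\pi$.

Let
$$\Omega=\bigcup_{p\in[0,1]}\Big\{z:|z-p|<\frac1{2K(p)}\Big\},\qquad D=\exp\Big(4\int_0^1K(p)\,dp\Big).$$
The domain $\Omega$ depends only on $\alpha$ and lies in $\{|z|<2\}$. It retracts vertically onto a real interval, so it is simply connected.

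On $\Omega$ we have $|1-z|+|z|\le2$. Corollary C.1 gives $\sum_{x\in X_k}|q^z(x)|\le2$ for every $k$. Hence $|F|\le4$ on $\Omega$.

Let $\varphi$ be a conformal map from the unit disc onto $\Omega$ with $\varphi(0)=0$, and let $\chi=\varphi^{-1}$. Rotate the disc so that $\tau=\chi(1)\in(0,1)$. The Schwarz–Pick lemma, applied to $\chi$ on the disc around $p$, gives
$$\frac{|\chi'(p)|}{1-|\chi(p)|^2}\le2K(p).$$
Integrating over $[0,1]$ yields $\frac12\ln\frac{1+\tau}{1-\tau}\le2\int_0^1K$. In particular, $1/(1-\tau)\le D$.

Write $F(\varphi(u))=\sum_jG_ju^j$. Cauchy's estimate gives $|G_j|\le4$, so
$$\Big|F(1)-\sum_{j\le m}G_j\tau^j\Big|\le\frac{4\tau^{m+1}}{1-\tau}\le4De^{-m/D}.$$

Let $\varphi_{ij}$ be the coefficient of $u^j$ in $\varphi(u)^i$. It vanishes for $j<i$, and Cauchy's estimate gives $|\varphi_{ij}|\le2^i$. Therefore
$$\sum_{j\le m}G_j\tau^j=\sum_{i\le m}F_i\sum_{j\le m}\varphi_{ij}\tau^j .$$
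Since $F$ has real coefficients, the weights $w_i=\operatorname{Re}\sum_{j\le m}\varphi_{ij}\tau^j$ have all the required properties. ∎

## E proof of Theorem 3.1

Let $c_t(\pi)=\langle q^{P_t,\pi},\ell_t\rangle/L$, and let $\mathbb E_t$ condition on the earlier episodes. By (1), Lemma 4.1 and the choice of $m$,
$$|\mathbb E_t\hat c_t(\pi)-c_t(\pi)|\le\gamma\quad\text{for all }\pi\in\Pi.$$
Since $|e_i(\xi^\pi)|\le(L|A|)^i$, we have $|\sum_iw_ie_i(\xi^\pi)|\le B$. Thus $\eta|\hat c_t|\le1$ and $\mathbb E_t\hat c_t(\pi)^2\le B^2/\gamma$.

The standard exponential weights inequality, valid when $\eta|\hat c_t|\le1$, states that for every $\pi\in\Pi$,
$$\sum_t\big(\langle\lambda_t,\hat c_t\rangle-\hat c_t(\pi)\big)\le\frac{\ln|\Pi|}\eta+\eta\sum_t\langle\lambda_t,\hat c_t^2\rangle .$$
Take expectations. The second moments contribute at most $\gamma T$, the bias at most $2\gamma T$, and the exploration episodes at most $\gamma T$. Hence
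$$\frac{R_T}L\le4\gamma T+\frac{B^2|X|\ln|A|}{\gamma^2}.$$
This is at most $\varepsilon T$ once $T\ge B^2|X|\ln|A|/\gamma^3$. Substitute $|X|\le L/\alpha+1$, $B=D(3L|A|)^m$ and $m=\lceil D\ln(20D/\varepsilon)\rceil$. Since $D\le\exp(O(\alpha^{-1/3}))$, the theorem follows. ∎

## F proof of Theorem 3.2

Set
$$S=\lfloor\alpha^{-1/3}\rfloor\ge4,\qquad\delta=32/S,\qquad d=e^{1/\delta}-1\ge1/8,\qquad n=\lfloor L/2\rfloor-1\ge L/4 .$$
Given $p_1,\dots,p_M\in[0,1/2]$, define
$$f(p)=e^{-(p-1)^2/\delta^2}\prod_{j=1}^M\tanh\frac{p-p_j}\delta .$$
On the real line $|f|\le1$. Since $\coth(1/(2\delta))=1+2/d\le e^{2/d}$, we have
$$f(1)\ge e^{-2M/d}.\tag{10}$$
So $f$ can have exponentially many zeros, in terms of $S$, and still be large at $1$. We now realize $f$ with $\alpha$-reachable MDPs whose inner layers are copies of $\mathbb Z_S$.

**Lemma F.1.** For every $a^*\in A^n$ there is a distribution over pairs $(P,\ell)$, with $P$ always $\alpha$-reachable, under which any learner's episode has the following law.

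1. Each of $x_1,\dots,x_{n+1}$ is uniform given the preceding observations. The later inner states repeat $x_{n+1}$.
2. The loss is zero up to layer $n$. In the remaining $\lceil L/2\rceil$ steps it equals a single bit $Y$, where
$$\Pr(Y=1\mid x_1,a_1,\dots,a_n,x_{n+1})=\frac12-\frac{f(\hat p)}{12},\qquad\hat p=\frac1n\sum_{k=1}^n\mathbb 1\{a_k=a_k^*\}.$$

*Proof.* Let $\zeta=e^{2\pi i/S}$, $\kappa=\tan(\pi/S)\in[1/S,4/S]$ and $\rho=1/\sin(2\pi/S)\le S/4$. Then $\rho(\zeta^{\pm1}-1)=\pm i-\kappa$.

*A random frequency.* Write $f(p)=\int\hat f(\omega)e^{i\omega p}d\omega$. In the strip $|\operatorname{Im}p|\le\delta/2$, each $\tanh$ factor is analytic and has modulus at most $1$. Shifting the contour gives
$$|\hat f(\omega)|\le\frac{\delta e^{1/4}}{2\sqrt\pi}\,e^{-\delta|\omega|/2}.$$
As $2\kappa\le\delta/4$, it follows that
$$Z:=\int|\hat f(\omega)|e^{2\kappa|\omega|}d\omega\le\frac{4e^{1/4}}{\sqrt\pi}<3.$$
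The adversary draws $\omega$ with density $|\hat f(\omega)|e^{2\kappa|\omega|}/Z$. Independently, it draws uniform $r_1,\dots,r_{n+1}\in\mathbb Z_S$ and a uniform $U\in[0,1]$. Put $u=|\omega|/n$ and $\beta=Z\hat f(\omega)/(3|\hat f(\omega)|)$, so that $|\beta|\le1$.

*Transitions.* We describe them through the hidden counter $h_k=x_k-r_k$. With probability $1/2$ the first counter is set to $h_1=0$, and otherwise it is uniform. For $1\le k\le n$, the increment $h_{k+1}-h_k$ is drawn as follows.

- If $a_k=a_k^*$, then with probability $e^{-\kappa u}$ it is $\operatorname{sign}(\omega)$ times a Poisson variable of mean $\rho u$. Otherwise it is uniform on $\mathbb Z_S$.
- If $a_k\ne a_k^*$, then with probability $e^{-2\kappa u}$ it is $0$. Otherwise it is uniform on $\mathbb Z_S$.

From layer $n+1$ on, the state is copied until the final move to $x_L$.

*Losses.* On layers $n+1,\dots,L-1$, set
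$$\ell(x,a)=\mathbb 1\big\{U\le\tfrac12-\tfrac12\operatorname{Re}(\beta\zeta^{x-r_{n+1}})\big\}.$$
All other losses are zero.

*Reachability.* Fix the adversary's draws and any policy. Every state of layer $1$ has probability at least $1/(2S)\ge\alpha$.

Under either kind of action, the law of the increment dominates the sum of a mass $e^{-Su}$ at $0$ and a uniform component of weight $1-e^{-\kappa u}$. By concavity, this weight is at least $(\kappa/S)(1-e^{-Su})$. So if all states of a layer $k\le n$ have probability at least $\alpha$, then all states of layer $k+1$ have probability at least
$$\alpha e^{-Su}+\frac\kappa{S^2}(1-e^{-Su})\ge\alpha,$$
because $\kappa/S^2\ge S^{-3}\ge\alpha$. The copying layers preserve this bound.

*The law of an episode.* Given $\omega$, $U$, $h_1,\dots,h_k$ and the earlier observations, the state $x_k=h_k+r_k$ is uniform, because $r_k$ has not yet been used. The episode can therefore be generated in a different order. First draw independent uniform states and let the learner act on them. Then draw $\omega$ and $U$, and run the counter on the chosen actions.

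The mean of $\zeta^{h_{k+1}-h_k}$ is $e^{i\omega/n-2\kappa u}$ if $a_k=a_k^*$, and $e^{-2\kappa u}$ otherwise. Given $\omega$ and the observed states and actions, the mean of $\zeta^{h_{n+1}}$ is thus $\frac12e^{i\omega\hat p-2\kappa|\omega|}$. Averaging over $\omega$ and $U$, the conditional probability of $Y=1$ is
$$\frac12-\frac1{12}\operatorname{Re}\int\hat f(\omega)e^{i\omega\hat p}d\omega=\frac12-\frac{f(\hat p)}{12}.\qquad∎$$

**Lemma F.2.** Let $Q=\mathbb E f(\hat p)^2$, where $n\hat p\sim\mathrm{Bin}(n,1/|A|)$. If $f(1)>48\varepsilon$, then $N>f(1)^2/(16Q)$.

*Proof.* Draw $a^*$ uniformly, and then draw the episodes independently from Lemma F.1. Let $\mathbb P$ be the joint law of $a^*$ and the learner's history. Let $\mathbb P_0$ be the same law with every $Y$ replaced by a fair coin.

Under $\mathbb P_0$ the actions are independent of $a^*$, so each $n\hat p_t$ is $\mathrm{Bin}(n,1/|A|)$. By the chain rule,
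$$\mathrm{KL}(\mathbb P_0\|\mathbb P)=\sum_{t=1}^T\mathbb E_0\Big[-\tfrac12\ln\big(1-f(\hat p_t)^2/36\big)\Big]\le\frac{TQ}{36}.$$
Pinsker's inequality then gives
$$\mathbb Ef(\hat p_t)\le\sqrt Q+2\sqrt{TQ/72}\le2\sqrt{TQ}.$$
For $T\le f(1)^2/(16Q)$, this is at most $f(1)/2$.

The Markov policy that plays $a_k^*$ throughout layer $k$ has $\hat p=1$. The regret, averaged over the random sequence of MDPs, is therefore at least
$$\lceil L/2\rceil\, T\,\frac{f(1)}{24}>\varepsilon LT.$$
Some fixed sequence has at least this regret. ∎

It remains to choose the zeros of $f$. Take $\varepsilon_0=e^{-64}$.

**Part (a).** Use $M=\lfloor d\rfloor$ copies of $1/|A|$. By (10), $f(1)\ge e^{-2}>48\varepsilon$.

Hoeffding's inequality gives $\Pr(|\hat p-1/|A||>1/4)\le2e^{-n/8}$. Outside this event, the bounds $\tanh x\le\exp(-e^{-2x})$ and $M\ge e^{1/\delta}-2$ give
$$f(\hat p)^2\le\exp\big(-2Me^{-1/(2\delta)}\big)\le\exp\big(4-2e^{S/64}\big).$$
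So $Q\le2e^{-L/32}+\exp(4-2e^{S/64})$, and Lemma F.2 proves (a).

**Part (b).** Let $m=\lfloor(d/8)\ln(1/\varepsilon)\rfloor$. Since $d\ge1/8$ and $\varepsilon\le e^{-64}$, we have $m\ge1$ and $m\ge(d/16)\ln(1/\varepsilon)$. For large enough $C$, the assumption on $L$ gives $n\ge(mS^2)^2$.

Use $2m$ zeros: $m$ copies of $1/|A|$, and the points $0,1/n,\dots,(m-1)/n$. By (10), $f(1)\ge\sqrt\varepsilon>48\varepsilon$.

The first group of zeros, together with Hoeffding's tail bound, gives
$$Q\le\frac{\mathbb E|\hat p-1/|A||^{2m}}{\delta^{2m}}\le\frac{2\,m!}{(2n\delta^2)^m}\le\Big(\frac{mS^2}n\Big)^m\le n^{-m/2}.$$
The second group gives
$$Q\le\Pr(n\hat p\ge m)\le(n/|A|)^m.$$
Their geometric mean with weights $4/5$ and $1/5$ is $Q\le(n|A|)^{-m/5}$.

Now $16/\varepsilon\le e^{131m}$ and $n\ge L/4$. The choice of $C$ also makes $L$ exceed any required absolute constant. Lemma F.2 therefore yields
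$$N>\frac\varepsilon{16}(n|A|)^{m/5}\ge(L|A|)^{m/10}.$$
Since $m\ge\frac1{16}(e^{S/32}-1)\ln(1/\varepsilon)$, this proves (b). ∎
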